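# Branching on Complicating Variables in Bilinear Matrix Inequalities: Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of convex relaxations or eigenvector cuts needed to solve a bilinear matrix inequality (BMI) within tolerance $\varepsilon$. The sizes $p\le q$ of the two groups of variables are fixed, the variables lie in a unit box, and the coefficient matrices have norm at most one and arbitrary order. The algorithm of Tuan, Apkarian, Hosoe and Tuy, which branches only on the $p$ complicating variables, takes $\Theta(\varepsilon^{-p})$ iterations in the worst case. If $q>p$, no rectangular branch and bound method based on convex relaxation of the products does better, even if it branches on all variables. If $q=p$, the best such method has exponent exactly $p-1/2$.

For partitions of arbitrary shape, and for methods that see the data only through cuts, a self-similar construction gives a lower bound whose exponent exceeds $p/2$ whenever $q>p$ and tends to $p$ as $q\to\infty$. An upper bound on the number of cuts shows that, in these two models, the fraction of the exponent $p$ that can be saved lies between $p/(4q)$ and $O((p/q)^{1/3}\ln(2q/p))$.

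## 1 Introduction

Consider the BMI

$$F(x,y):=F_{00}+\sum_{i=1}^p x_iF_{i0}+\sum_{j=1}^q y_jF_{0j}+\sum_{i=1}^p\sum_{j=1}^q x_iy_jF_{ij}<0 \tag{1}$$

on the box $U=[0,1]^p\times[0,1]^q$, where $1\le p\le q$. The matrices are symmetric, of any order, and scaled so that $\|F_{ij}\|\le1$ for all $i,j\ge0$. Put $\varphi(x,y)=\lambda_{\max}[F(x,y)]$ and $\varphi^*=\min_U\varphi$. The feasibility problem with tolerance $\varepsilon$ ($\varepsilon$-BFP) reads:

*Find a point of $U$ that satisfies (1), or conclude correctly that $\varphi^*\ge-\varepsilon$.*

BMI feasibility is NP-hard [16]. When $q$ is unbounded, hardness persists even for $p=1$ [14, 5]. The branch and bound (BB) algorithms of [9, 8] subdivide the whole of $U$. Tuan, Apkarian, Hosoe and Tuy [17] observed that it suffices to subdivide the range of the "complicating variables" $x$. They proposed one algorithm with linear matrix inequality bounds (LMIBBA) and one with cutting planes. In their experiments, problems with $(p,q)=(1,3)$ took markedly more iterations than problems with $(p,q)=(1,1)$, although both have one complicating variable.

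This raises two questions. Is anything lost by never branching on $y$? And is the influence of $q$ due to the algorithm or to the problem?

A grid in $x$ solves $\varepsilon$-BFP with $O(\varepsilon^{-p})$ convex problems. The usual analysis of the cluster effect [6, 11] leads one to expect $\varepsilon^{-p/2}$ from second order bounds in $p$ dimensions. That is also the count obtained in [18] for quadratic programs with $p$ negative eigenvalues. Each scalarization $v^TF(x,y)v$ is a quadratic function with at most $p$ negative eigenvalues, so $\varepsilon^{-p/2}$ is the natural target for an improvement of [17].

We show that this target is out of reach as soon as $q>p$, in the three models defined in Section 2.

* For rectangular BB, the optimal worst-case exponent of $1/\varepsilon$ is exactly $p$ if $q>p$ and exactly $p-1/2$ if $q=p$ (Proposition 1). Thus LMIBBA has optimal order in this class if and only if $q>p$.
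* For BB with arbitrary partition sets, and for cutting plane methods, the exponent exceeds $p/2$ if $q>p$. It is also at least $p\,[1-C_0(p/q)^{1/3}\ln(2q/p)]$, with $C_0$ an absolute constant (Proposition 2). The hard instances are diagonal, and their order grows as $\varepsilon$ decreases.
* In the last two models the exponent is at most $p\,[1-p/(4q)]$ (Proposition 3). So the exponent $p$ is approached as $q$ grows but is reached for no finite $q$.

To our knowledge, no lower bound with exponent above $p/2$ was previously known for fixed $p,q$ in either of the last two models.

Section 2 describes the models. Section 3 treats rectangular partitions, Section 4 contains the general lower bound, and Section 5 the upper bound. Two numerical verifications are left to the Appendix.

We write $n=p+q$, and $\hat u=(x,y,xy^T)$ for $u=(x,y)$. The Euclidean norm is $|\cdot|$. The positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $p,q$ and may change from line to line. Throughout, $0<\varepsilon\le1/2$.

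## 2 Certificates and cuts

Let $\mathcal F(x,y,z)$ be the matrix in (1) with each $x_iy_j$ replaced by a new variable $z_{ij}$, and let $f=\lambda_{\max}[\mathcal F]$. The function $f$ is convex and 1-Lipschitz for the $\ell_1$ norm, and $\varphi(u)=f(\hat u)$.

### 2.1 Branch and bound methods

For a compact set $M\subset U$ define

$$\beta(M)=\min\{f(w):\ w\in\operatorname{conv}\{\hat u:u\in M\}\}. \tag{2}$$

No convex relaxation of the constraints $z=xy^T$, $(x,y)\in M$ gives a larger bound than $\beta(M)$.

An *$\varepsilon$-certificate* is a finite cover of $U$ by compact sets $M$ with $\beta(M)\ge-\varepsilon$. If a BB method based on such relaxations terminates on an infeasible instance, the sets it has deleted form an $\varepsilon$-certificate, whatever its branching rule.

Let $S(\varepsilon)$ be the supremum, over instances with $\varphi^*\ge0$, of the least number of sets in an $\varepsilon$-certificate. Define $R(\varepsilon)$ in the same way, but with the sets required to be rectangles parallel to the axes.

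For a rectangle with sides $[x_i^-,x_i^+]$ and $[y_j^-,y_j^+]$, the algorithms of [8, 17] use McCormick's relaxation [15]. With $\Delta_{ij}=z_{ij}-x_iy_j$, it consists of $(x,y)\in M$ and the inequalities

$$\begin{aligned}
\Delta_{ij}&\ge-\min\{(x_i-x_i^-)(y_j-y_j^-),\ (x_i^+-x_i)(y_j^+-y_j)\},\\
\Delta_{ij}&\le\min\{(x_i^+-x_i)(y_j-y_j^-),\ (x_i-x_i^-)(y_j^+-y_j)\},
\end{aligned} \tag{3}$$

which are linear in $(x,y,z)$. In Section 3, the lower bounds allow the ideal bound (2), while the upper bounds use only (3).

### 2.2 Cutting plane methods

A *call* at a point $w=(x,y,z)$ returns an affine function $g=v^T\mathcal F(\cdot)v$, where $v$ is a unit eigenvector for the largest eigenvalue of $\mathcal F(w)$. This *cut* satisfies $g\le f$ and $g(w)=f(w)$, and its coefficients lie in $[-1,1]$. The linear programming based algorithm of [17] accesses the data in this way.

Let $Q(\varepsilon)$ be the least worst-case number of calls with which $\varepsilon$-BFP can be solved by an algorithm that has no other access to the data. The algorithm may be randomized, with error probability at most $1/3$. Its other computations are not counted.

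## 3 Rectangular branch and bound

### 3.1 A hard BMI of order two

Put $\sigma=\frac1p\sum_ix_i$ and $\tau=\frac1q\sum_jy_j$, and let

$$F(x,y)=\begin{bmatrix}-\sigma\tau&(\sigma+\tau)/2\\(\sigma+\tau)/2&-1\end{bmatrix}. \tag{4}$$

Its determinant is $-(\sigma-\tau)^2/4\le0$, so $\varphi^*\ge0$.

**Lemma 1** *Every rectangular $\varepsilon$-certificate for (4) has at least $c\varepsilon^{-p}$ members if $q>p$, and at least $c\varepsilon^{-(p-1/2)}$ members if $q=p$. If all members have the form $M_x\times[0,1]^q$, there are at least $c\varepsilon^{-p}$ of them in both cases.*

*Proof* Let $\mathcal H$ be the hyperplane $\sigma=\tau$, and let $M$ be a member of the certificate. We first show that, for coordinate vectors $e_i,e_j$ and numbers $a,b\ge0$,

$$u\in\mathcal H,\quad u\pm(ae_i,be_j)\in M\quad\Longrightarrow\quad ab\le2pq\varepsilon. \tag{5}$$

The midpoint of the two lifted points is $\hat u+(0,0,ab\,e_ie_j^T)$. At this point $\mathcal F$ has determinant $ab/(pq)$ and trace in $[-2,-1]$. Hence $f\le-ab/(2pq)$ there, and (5) follows from $\beta(M)\ge-\varepsilon$.

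Suppose that $M\cap\mathcal H$ is nonempty. Let $W_x$ be its largest width in an $x$-coordinate and $W_y$ its largest width in a $y$-coordinate. For each of the $n$ coordinates, choose a minimizer and a maximizer over $M\cap\mathcal H$, and let $u$ be the average of these $2n$ points.

Each coordinate of $u$ is at least $1/(2n)$ of the corresponding width away from both of its extreme values. Thus (5) applies with $a=W_x/(2n)$ and $b=W_y/(2n)$, giving $W_xW_y\le C\varepsilon$.

The hyperplane $\mathcal H$ is a graph over any $n-1$ of the coordinates. Therefore

$$\operatorname{vol}_{n-1}(M\cap\mathcal H)\le C\min\{W_x^pW_y^{q-1},\ W_x^{p-1}W_y^q\}.$$

For $q>p$ this is at most $C\varepsilon^p$, since $W_y\le1$. For $q=p$ it is at most $C(W_xW_y)^{p-1/2}\le C\varepsilon^{p-1/2}$. The first assertion follows because $U\cap\mathcal H$ has positive $(n-1)$-volume.

Finally, let $M=M_x\times[0,1]^q$, where $M_x$ meets $[1/3,2/3]^p$. Let $x$ be the center of $M_x$, so that $\sigma\in[1/6,5/6]$, and take $y=(\sigma,\dots,\sigma)$. By (5) with $b=1/6$, every side of $M_x$ is at most $C\varepsilon$. At least $c\varepsilon^{-p}$ such sets are needed to cover $[1/3,2/3]^p$. □

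### 3.2 Algorithms that attain the bounds

**Bounding.** Start with $M=U$. For each new rectangle $M$, let $(x,y,z)$ minimize $f$ subject to $(x,y)\in M$ and (3). If $\varphi(x,y)<0$, stop. If $f(x,y,z)\ge-\varepsilon$, delete $M$. Otherwise subdivide $M$. When no rectangle remains, conclude that $\varphi^*\ge-\varepsilon$.

**Branching.** We compare two rules.

*Rule X.* Choose $(i,j)$ maximizing $|\Delta_{ij}|$, and cut the $i$th side of the $x$-rectangle at $x_i+\Delta_{ij}/(2(1+y_j))$. This is the rule of LMIBBA, which requires positive variables, after translating the range $[1,2]$ to $[0,1]$.

*Rule XY.* Halve all $n$ sides.

**Lemma 2** *On every instance, Rule X generates $O(\varepsilon^{-p})$ rectangles and Rule XY generates $O(\varepsilon^{-(n-1)/2})$ rectangles.*

*Proof* Whenever a rectangle is subdivided,

$$f(x,y,z)<-\varepsilon,\qquad\varphi(x,y)\ge0. \tag{6}$$

*Rule X.* By (6), the chosen pair has $|\Delta_{ij}|>\varepsilon/(pq)$. By (3) with $y_j^-=0$, both $x_i$ and $x_i+\Delta_{ij}/(1+y_j)$ lie in $[x_i^-,x_i^+]$. The cut is their midpoint, so it is at least $\varepsilon/(4pq)$ from either end. All sides therefore remain at least this long, and the partition has at most $(4pq/\varepsilon)^p$ members.

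*Rule XY.* We count the subdivided cubes of a given side $h$. For such a cube $M$, put $u_M=(x,y)$ and take a cut $g_M$ at $\hat u_M$. For $d=(d_x,d_y)$ write

$$g_M(\widehat{u_M+d})=\varphi(u_M)+\langle l_M,d\rangle+d_x^TP_Md_y. \tag{7}$$

Let $\pi_M\le1$ be the largest absolute entry of $P_M$. Since $|\Delta_{ij}|\le h^2$ and $g_M\le f$, (6) gives

$$\varepsilon\le\varphi(u_M)+\varepsilon<pq\,\pi_Mh^2. \tag{8}$$

In particular $h>h_0:=\sqrt{\varepsilon/(pq)}$. Sort the cubes into classes by $\nu\le\pi_M<2\nu$, with $\nu$ a power of two. By (8), there are $O(1+\ln(h/h_0))$ classes.

There is a vector $e_M=(\pm e_i,\pm e_j)$ at which the quadratic term of (7) equals $\pi_M$. Replacing $e_M$ by $-e_M$ if necessary, we have $\langle l_M,e_M\rangle\ge0$. For a small constant $\delta\le1/2$, the quadratic term is at least $\pi_M/2$ within distance $2\delta$ of $e_M$.

Set $\tilde e_M=e_M+\delta l_M/|l_M|$, or $\tilde e_M=e_M$ if $l_M=0$. Then

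$$|d-\tilde e_M|\le\delta\quad\Longrightarrow\quad\langle l_M,d\rangle\ge0,\quad d_x^TP_Md_y\ge\nu/2.$$

Divide each class into $O(1)$ subclasses, in each of which all $\tilde e_M$ lie within $\delta/2$ of one vector $e$.

Let $M,M'$ belong to one subclass, and suppose $u_{M'}-u_M=td$ with $t>0$ and $|d-e|\le\delta/2$. By (7) and (8),

$$t^2\nu/2\le g_M(\hat u_{M'})\le\varphi(u_{M'})<2pq\,\nu h^2,$$

so $t\le Ch$.

Now take two points of the subclass in a tube of radius $h$ parallel to $e$. In a suitable order, their difference is $te+r$ with $t\ge0$ and $|r|\le2h$. Either $t\le4h/\delta$, or the preceding estimate applies. So the points are within $Ch$ of each other.

Since $u_M\in M$, each tube accounts for $O(1)$ cubes of the subclass. The box is covered by $O(h^{1-n})$ tubes. Summing $Ch^{1-n}(1+\ln(h/h_0))$ over dyadic $h>h_0$ gives $O(h_0^{1-n})$. □

Combining Lemmas 1 and 2 yields the following.

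**Proposition 1** *For fixed $p\le q$,*

$$R(\varepsilon)=\Theta(\varepsilon^{-p})\ \text{ if }q>p,\qquad R(\varepsilon)=\Theta(\varepsilon^{-(p-1/2)})\ \text{ if }q=p.$$

*These orders are attained by Rule X and Rule XY, respectively. The worst-case count for Rule X is $\Theta(\varepsilon^{-p})$ for every $q\ge p$.*

**Remark 1.** Reduced-space bounds may converge only to first order where full-space bounds converge to second order [11]. Proposition 1 shows that, in the worst case, branching on $y$ improves the exponent only when the two groups have equal size. For $q>p$ it confirms the preference for the $x$-space expressed in [17, Remark 3], against every rectangular branching rule.

## 4 Arbitrary partitions and cutting plane methods

Example (4) becomes much easier in the coordinates $\sigma,\tau$. We now construct instances that remain hard for every choice of partition sets.

### 4.1 Reduction to split sequences

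A sequence $y_1,\dots,y_N$ in $[0,1]^s$ is *$\eta$-split* if, for each $j<N$, there is an affine function $\ell_j$ with gradient of norm at most one such that

$$\ell_j(y_i)\le-\eta\quad(i\le j),\qquad\ell_j(y_i)\ge\eta\quad(i>j). \tag{9}$$

Call $\alpha\in(0,1)$ *attainable in dimension $s$* if, for some $c>0$, there are $cN^{1-1/\alpha}$-split sequences of every length $N\ge2$. Equally spaced points show that $1/2$ is attainable in dimension one. Attainability is preserved when $\alpha$ decreases or $s$ increases.

**Lemma 3** *Let $q=q_1+\dots+q_p$, and let $\alpha_l$ be a fixed exponent attainable in dimension $q_l$. Then $S(\varepsilon)$ and $Q(\varepsilon)$ are at least $c\varepsilon^{-(\alpha_1+\dots+\alpha_p)}$ for all sufficiently small $\varepsilon$. Diagonal instances suffice.*

*Proof* Divide $y$ into blocks $y^{(l)}$ of sizes $q_l$. Let $A$ be a large constant, and put $N_l=\lfloor(A\varepsilon)^{-\alpha_l}\rfloor\ge2$.

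Fix $l$. Take an $\eta$-split sequence of length $N_l$ with $\eta=cN_l^{1-1/\alpha_l}$, and put $t_i=(i-1)/(N_l-1)$. Let $\mathcal G_l$ consist of the functions

$$(t_k-x_l)\,\ell_j(y^{(l)}),\qquad1\le j<N_l,\quad k\in\{j,j+1\}. \tag{10}$$

If $x_l\in[t_j,t_{j+1}]$, the two functions with index $j$ have a nonpositive product. Hence the maximum of $\mathcal G_l$ is nonnegative on the whole box.

At the point $(t_i,y_i)$, the function (10) vanishes if $i=k$. If $i\ne k$, its two factors have opposite signs by (9), and its value is at most $-\eta/(N_l-1)\le-cA\varepsilon$.

Let $F$ be the diagonal matrix whose entries are all the sums $g_1+\dots+g_p$ with $g_l\in\mathcal G_l$. The coefficients are bounded independently of $A$ and $\varepsilon$, because each $\ell_j$ vanishes somewhere in the unit cube. Divide $F$ by a constant to normalize it.

Choosing one point $(t_i,y_i)$ in each block gives a set $T\subset U$ of $N=\prod_lN_l$ points. For $A$ large enough:

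(i) $\varphi^*\ge0$;

(ii) every diagonal entry vanishes at exactly one point of $T$ and is at most $-3\varepsilon$ at all the others.

For distinct $u,u'\in T$, (ii) gives $f((\hat u+\hat u')/2)\le-3\varepsilon/2$. No member of an $\varepsilon$-certificate can contain both points, so $S(\varepsilon)\ge N$.

To bound $Q$, order the diagonal entries and answer each call with the first maximal entry. For $u\in T$, obtain $F^u$ by deleting the entries that vanish at $u$. Its optimal value is at most $-3\varepsilon$.

Run an algorithm that makes at most $m$ calls on $F$. By (ii), there is a point $u$ for which the probability of receiving an entry that vanishes at $u$ is at most $m/N$. Outside this event, the runs on $F$ and $F^u$ coincide. The only correct answer for $F$ is wrong for $F^u$. Therefore $2/3-m/N\le1/3$, that is, $m\ge N/3$. □

### 4.2 A self-similar construction

To exceed $1/2$, we need $N$ points whose separation in (9) is larger than $1/N$ by a power of $N$. We obtain them by letting the separating hyperplanes turn on every scale.

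A *flag* is a triple $\xi=(h,w,a)\in R\times R^d\times R^d$. It represents the point $(h,w)$ together with the hyperplane of slope $a$ through it. The height of the point of $\tilde\xi$ above the hyperplane of $\xi$ is

$$D(\xi,\tilde\xi)=\tilde h-h-\langle a,\tilde w-w\rangle.$$

**Lemma 4** *Let $0<\mu<1$, and let $\xi_i=(h_i,w_i,a_i)$, $i=1,\dots,K$, be $K\ge2$ flags with $|w_i|,|a_i|\le1$. Suppose that, for all $i,j$,*

$$|D(\xi_j,\xi_i)|\le H,\qquad e_{ij}:=\frac{\mu}{1-\mu}\big(|w_i-w_j|+|a_i-a_j|\big)\le E,$$

*and that*

$$\operatorname{sgn}(i-j)\,D(\xi_j,\xi_i)>e_{ij}+\frac{\mu^2(H+E)}{1-\mu^2}\qquad(i\ne j). \tag{11}$$

*Then $\ln K/\ln(K/\mu^2)$ is attainable in dimension $d+1$.*

*Proof* Define

$$\Psi_i(h,w,a)=\big(h_i+\mu\langle a_i,w\rangle+\mu^2h,\ \ w_i+\mu w,\ \ a_i+\mu a\big).$$

Expanding the definition of $D$ gives

$$D(\Psi_j\xi,\Psi_i\tilde\xi)=D(\xi_j,\xi_i)+\mu\langle a_i-a_j,\tilde w\rangle-\mu\langle a,w_i-w_j\rangle+\mu^2D(\xi,\tilde\xi). \tag{12}$$

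Let $\Xi_0$ consist of the zero flag, and let $\Xi_{k+1}$ be the concatenation of the lists $\Psi_1\Xi_k,\dots,\Psi_K\Xi_k$.

By induction, all flags satisfy $|w|,|a|\le1/(1-\mu)$, and their heights $h$ are bounded independently of $k$. The two middle terms of (12) thus contribute at most $e_{ij}$ in absolute value. A second induction gives $|D|\le(H+E)/(1-\mu^2)$ for all pairs in $\Xi_k$.

Let $c_0>0$ be the smallest slack in (11). For flags in different blocks of $\Xi_{k+1}$, (12) shows that $D$ has the sign of the difference of their positions, and absolute value at least $c_0$. Within a block, $D$ is multiplied by $\mu^2$. Hence the flags $\zeta_1,\dots,\zeta_{K^k}$ of $\Xi_k$ satisfy

$$\operatorname{sgn}(i-j)\,D(\zeta_j,\zeta_i)\ge c_0\mu^{2k}\qquad(i\ne j).$$

The function $D(\zeta_j,\cdot)-c_0\mu^{2k}/2$ depends only on the point of its argument. It is affine with bounded gradient, and it satisfies (9) with $\eta=c_0\mu^{2k}/2$. After a rescaling independent of $k$, the points form a $c\mu^{2k}$-split sequence in the unit cube.

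For $K^{k-1}<N\le K^k$, keep the first $N$ points. Their separation is at least $cN^{-\theta}$, where $\theta=2\ln(1/\mu)/\ln K$. The attainable exponent is $1/(1+\theta)$, as claimed. □

### 4.3 Initial flags and the lower bound

**Lemma 5** *The exponent $0.52$ is attainable in dimension 2, and $0.55$ is attainable in dimension 3. For an absolute constant $C_1$ and all sufficiently large $s$, the exponent $1-C_1s^{-1/3}\ln s$ is attainable in dimension $s$.*

*Proof* The first two assertions are verified in the Appendix. For large $s$, put

$$r=\lfloor(s-1)/2\rfloor,\qquad K=\lfloor\exp((r/32)^{1/3})\rfloor\ge4,\qquad L=\ln K.$$

Let $\omega=e^{-V}W$, where $V$ is uniform on $[0,L]$ and $W$ is an independent exponential variable of mean one. Since $\mathbb E\sin(bW)=b/(1+b^2)$, we have for $1\le t\le K$

$$\mathbb E\sin(\omega t)=\frac{\arctan t-\arctan(t/K)}{L}=\frac1L\arctan\frac{1-1/K}{1/t+t/K}\ge\frac1L\arctan\frac{K-1}{K+1}>\frac1{2L}.$$

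Take independent copies $\omega_1,\dots,\omega_r$. For a given $t$, Hoeffding's inequality shows that

$$\frac1r\sum_{m=1}^r\sin(\omega_mt)\ge\frac1{4L} \tag{13}$$

fails with probability at most $\exp(-r/(32L^2))\le1/K$. So some choice of frequencies satisfies (13) for all $t=1,\dots,K-1$.

With $d=2r$, define

$$h_i=0,\qquad w_i=r^{-1/2}(\cos\omega_mi,\ \sin\omega_mi)_{m\le r},\qquad a_i=r^{-1/2}(\sin\omega_mi,\ -\cos\omega_mi)_{m\le r}.$$

Then $D(\xi_j,\xi_i)=r^{-1}\sum_m\sin(\omega_m(i-j))$.

Take $\mu=1/(20L)<1/27$, $H=1$ and $E=4\mu/(1-\mu)$. The right side of (11) is less than $5\mu=1/(4L)$, so (13) implies (11). Lemma 4 gives an exponent of at least $1-2\ln(20L)/L$ in dimension $2r+1\le s$. Finally, $L$ is of order $s^{1/3}$. □

**Proposition 2** *For fixed $p\le q$ and all sufficiently small $\varepsilon$,*

$$S(\varepsilon)\ge c\varepsilon^{-\alpha},\qquad Q(\varepsilon)\ge c\varepsilon^{-\alpha}$$

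*for each of the following exponents:*

*(i) $\alpha=p/2+0.02\min\{p,\,q-p\}$;*

*(ii) $\alpha=0.55\,p$, if $q\ge3p$;*

*(iii) $\alpha=p\,[1-C_0(p/q)^{1/3}\ln(2q/p)]$, where $C_0$ is an absolute constant.*

*The bounds hold already for diagonal BMIs, whose data and order depend on $\varepsilon$.*

*Proof* Apply Lemmas 3 and 5. For (i), give $\min\{p,q-p\}$ blocks dimension at least two and the others dimension at least one. For (ii), give every block dimension at least three. For (iii), give every block dimension at least $\lfloor q/p\rfloor$. Ratios $q/p$ too small for Lemma 5 are covered by enlarging $C_0$. □

**Remark 2.** The midpoint argument in Lemma 3 is in the spirit of the hiding sets of [10]. For $d=1$, the maps $\Psi_i$ are those used by Logunov and Zakharov [12] to construct point-line pairs with large mutual distances. Their problem requires only that $|D|$ be large. Here the sign of $D$ must also follow a linear order, which is what allows the functions (10) to cover every value of $x_l$. A related continuous phenomenon is the existence of vertical curves of Hausdorff dimension greater than two in the Heisenberg group [2].

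The sampling of frequencies in Lemma 5 follows the idea of Bourgain's small sine sums [4]. Its exponent $1/3$ corresponds to the $O(\log^3K)$ bound for the approximate rank of the greater-than matrix; see [1].

## 5 A centerpoint algorithm

We now show that the exponent in Proposition 2 cannot be raised to $p$. Put

$$\bar\alpha=\frac{q+1}{q+3}\quad(p=1),\qquad\bar\alpha=p-\frac{\lfloor(p+1)^2/4\rfloor}{q+1}\quad(p\ge2). \tag{14}$$

In both cases $\bar\alpha\le p\,[1-p/(4q)]$. For $p\ge2$ this follows from $\lfloor(p+1)^2/4\rfloor\ge p(p+2)/4$.

We use the centerpoint theorem [13, Section 1.4]: every finite multiset in $R^d$ has a point in its convex hull such that each closed halfspace containing this point contains at least a fraction $1/(d+1)$ of the multiset. Elimination by centerpoints is a known device in optimization [3]. The difficulty here is that the call must be made on the surface $z=xy^T$.

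### 5.1 Choosing the next call

Let $T\subset U$ be finite. Say that $u\in U$ has *depth $m$* if every affine $g$ with coefficients in $[-1,1]$ and $g(\hat u)\ge0$ satisfies $g(\hat v)\ge-C\varepsilon$ for at least $m$ points $v\in T$.

Say that $G\subset T$ *supports* $u$ if $\hat u$ is within $C\varepsilon$ of the convex hull of the lifted points of $G$. For convex weights $\lambda_v$ with mean $u=(x,y)$,

$$\sum_v\lambda_v\hat v-\hat u=\Big(0,\ 0,\ \sum_v\lambda_v(x_v-x)(y_v-y)^T\Big). \tag{15}$$

Thus $G$ supports the mean whenever this covariance is $O(\varepsilon)$.

**Lemma 6** *If $m$ disjoint subsets of $T$ support points $(t,y_1),\dots,(t,y_m)$ with the same $t$, then some point has depth $m/(q+1)$.*

*Proof* Let $y$ be a centerpoint of $y_1,\dots,y_m$, and put $u=(t,y)$. With $x=t$ fixed, $g(\hat\cdot)$ is affine in the remaining variables. If $g(\hat u)\ge0$, it is therefore nonnegative at $m/(q+1)$ or more of the supported points. Each corresponding subset contains a point with $g(\hat v)\ge-C\varepsilon$. □

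**Lemma 7** *For every nonempty finite $T\subset U$, some point has depth $c\varepsilon^{\bar\alpha}|T|$.*

*Proof* Let $A$ be a large constant.

*The case $p=1$.* Put $\eta=\varepsilon^{2/(q+3)}$ and $N=\lceil A\varepsilon^{-\bar\alpha}\rceil$. If $|T|<N$, any point of $T$ will do.

Otherwise, sort $T$ by $x$ and form $N$ consecutive blocks of $k=\lfloor|T|/N\rfloor$ points. Divide these points into $k$ transversals, each containing one point from every block.

In a transversal $(x_j,y_j)_{j\le N}$, call $j$ *exposed* if $j=N$ or if $y_j$ is farther than $\eta$ from $\operatorname{conv}\{y_i:i>j\}$. We count exposed indices by a cap argument of the type used in [7].

For exposed $j<N$, choose a unit vector $b_j$ with $\langle b_j,y_j-y_i\rangle>\eta$ for all $i>j$. The cap

$$\{y_j+v:\ |v|\le1,\ \langle b_j,v\rangle\ge1-\eta\}$$

misses the unit balls about all later $y_i$. These caps are therefore disjoint. They lie in a bounded set, and each has volume at least $c\eta^{(q+1)/2}=c\varepsilon^{\bar\alpha}$. For large $A$, each transversal has at most $N/4$ exposed indices.

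At least $N/2$ blocks have $x$-width at most $2/N$. One of them, say block $j$, is unexposed in at least $k/2$ transversals. Let $t$ be the largest $x$ in this block. We claim that each of these transversals supports a point with first coordinate $t$.

This is clear if the transversal contains such a point. Otherwise $x_j<t<x_i$ for all $i>j$. Choose convex weights $\theta_i$, $i>j$, with $|\sum_i\theta_iy_i-y_j|\le\eta$, and set

$$\lambda_j=\frac{\kappa}{t-x_j},\qquad\lambda_i=\frac{\kappa\theta_i}{x_i-t}\quad(i>j),$$

where $\kappa$ makes the sum equal to one. Then $\kappa\le2/N$, and the mean of $x$ is $t$. The covariance in (15) is $\kappa(\sum_i\theta_iy_i-y_j)^T$, of norm at most $2\eta/N=O(\varepsilon)$. This proves the claim, and Lemma 6 applies.

*The case $p\ge2$.* Put

$$s=\lfloor(p+1)/2\rfloor,\qquad\gamma=\frac{p+1-s}{q+1},\qquad\rho=\varepsilon^\gamma,\qquad r=\varepsilon^{1-\gamma}.$$

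Then $\bar\alpha=p-s\gamma$, and

$$r\rho=\varepsilon,\qquad\rho^qr^{s-1}=\varepsilon^{\bar\alpha},\qquad(r/\varepsilon)^s\varepsilon^p=\varepsilon^{\bar\alpha}. \tag{16}$$

Call two points *close* if their $x$-distance is at most $r$ and their $y$-distance is at most $\rho$.

Suppose that some point is close to at least $\varepsilon^{\bar\alpha}|T|/(2A)$ points of $T$, counting itself. On the convex hull of these points, $g(\hat\cdot)$ differs from an affine function by $O(r\rho)$. Their centerpoint in $R^n$ then has the required depth.

Otherwise, greedy selection finds, in any subset containing at least half of $T$, a set $T'$ of at least $A\varepsilon^{-\bar\alpha}$ points no two of which are close. Call $v\in T'$ *flat* if there is an $(s-1)$-dimensional subspace $V\subset R^p$ such that

$$v+(d,e)\in T',\quad|e|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(d,V)\le|d|/4.$$

Sort the flat points into $O(\rho^{-q})$ classes. In each class, require the $y$-diameter to be at most $\rho$, and the orthogonal projectors onto the spaces $V$ to lie within $1/4$ of the projector onto one space $V_0$.

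Two points of a class have $|d|>r$ and $\operatorname{dist}(d,V_0)\le|d|/2$. Their projections onto $V_0$ are thus more than $r/2$ apart. Each class has $O(r^{1-s})$ points, so by (16) there are $O(\varepsilon^{-\bar\alpha})$ flat points in all.

For large $A$, some $v\in T'$ is not flat. We can then choose successively $v+(d_k,e_k)\in T'$, $k=1,\dots,s$, with

$$|e_k|\le\rho,\qquad\operatorname{dist}\big(d_k,\operatorname{span}\{d_1,\dots,d_{k-1}\}\big)>|d_k|/4.$$

None of these points is close to $v$, so $|d_k|>r$. Give them any weights $\lambda_k\in[0,r/(s|d_k|)]$, and give the remaining weight to $v$. The covariance is

$$\sum_k\lambda_kd_ke_k^T-\Big(\sum_k\lambda_kd_k\Big)\Big(\sum_k\lambda_ke_k\Big)^T,$$

of norm at most $2r\rho=2\varepsilon$. The means of $x$ fill a parallelotope of $s$-volume at least $(r/(4s))^s$.

Partition $[0,1]^p$ into $O(\varepsilon^{-p})$ cubes of side at most $\varepsilon$. The parallelotope meets at least $c(r/\varepsilon)^s$ of them.

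Remove these $s+1$ points and repeat while at least half of $T$ remains. This produces at least $|T|/(2s+2)$ disjoint groups. By (16), one cube meets the parallelotopes of at least $c\varepsilon^{\bar\alpha}|T|$ groups. Moving $x$ to the center of that cube changes a lifted point by $O(\varepsilon)$. These groups therefore support points with a common $x$, and Lemma 6 applies. □

### 5.2 Algorithm and number of calls

**Centerpoint algorithm**

*Initialization.* Let $T$ be an $\varepsilon$-net of $U$ with $O(\varepsilon^{-n})$ points.

*Step 1.* Choose $u$ as in Lemma 7, and make a call at $\hat u$ to obtain $g$. If $g(\hat u)<0$, return $u$.

*Step 2.* Remove from $T$ all $v$ with $g(\hat v)\ge-C\varepsilon$. If $T$ is empty, stop. Otherwise return to Step 1.

**Proposition 3** *For fixed $p\le q$, both $Q(\varepsilon)$ and $S(\varepsilon)$ are $O(\varepsilon^{-\bar\alpha}\ln(1/\varepsilon))$, with $\bar\alpha$ given by (14).*

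*Proof* A point returned in Step 1 is feasible, since $g(\hat u)=\varphi(u)$. Every other iteration removes a fraction at least $c\varepsilon^{\bar\alpha}$ of $T$, which gives the stated number of calls.

Suppose that $T$ becomes empty. The functions $g(\hat\cdot)$ are uniformly Lipschitz on $U$. Hence the sets $\{u\in U:g(\hat u)\ge-C'\varepsilon\}$, one for each cut, cover $U$ for a constant $C'$. Since $g\le f$ is affine, these sets form a $C'\varepsilon$-certificate, and in particular $\varphi^*\ge-C'\varepsilon$. It remains to run the algorithm with $\varepsilon/C'$ in place of $\varepsilon$. □

**Remark 3.** Proposition 3 does not bound the work of finding the centerpoints, so it makes no claim of practical speed. Conversely, Proposition 2 limits guarantees that are uniform in the matrix order. Its instances have order proportional to the lower bound. Neither lower bound addresses methods outside Section 2, such as higher order moment relaxations.

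## 6 Conclusion

The table lists the worst-case exponents of $1/\varepsilon$ for small sizes, ignoring logarithms.

| $(p,q)$ | LMIBBA | Best rectangular BB | Arbitrary partitions or cuts |
|---|---|---|---|
| $(1,1)$ | $1$ | $1/2$ | $1/2$ |
| $(1,2)$ | $1$ | $1$ | between $0.52$ and $3/5$ |
| $(1,3)$ | $1$ | $1$ | between $0.55$ and $2/3$ |
| $(2,2)$ | $2$ | $3/2$ | between $1$ and $4/3$ |
| $(3,3)$ | $3$ | $5/2$ | between $3/2$ and $2$ |

Among rectangular methods, branching only on the complicating variables has optimal order exactly when $q>p$. More general partitions and cuts can lower the exponent, but only by a fraction that vanishes as $q/p$ grows.

In particular, the sizes $(1,1)$ and $(1,3)$ compared experimentally in [17] have provably different worst-case exponents. The number of complicating variables alone does not determine the difficulty. The exact exponent in the last column remains open except for $p=q=1$.

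## Appendix

We verify the first two assertions of Lemma 5. In both cases take $\mu=1/16$ and $\phi_i=2\pi i/K$. Put $\delta=\phi_i-\phi_j$ and $t=|\delta|\in[2\pi/K,2\pi]$. The right side of (11) is $e_{ij}+(H+E)/255$.

*Dimension 2.* Let $K=420$, and set

$$h_i=\tfrac12\phi_i+\tfrac14\sin2\phi_i,\qquad w_i=\cos\phi_i,\qquad a_i=\sin\phi_i.$$

The addition formulas give

$$D(\xi_j,\xi_i)=\tfrac12(\delta+\sin\delta)-\sin(\phi_i+\phi_j)\sin^2(\delta/2).$$

Hence the left side of (11) is at least $m(t)=\frac12(t+\sin t+\cos t-1)$, and

$$|D|\le\tfrac12(t+\sin t+1-\cos t)\le\pi.$$

Also $e_{ij}\le\sqrt2\min\{t,2\}/15\le0.095\min\{t,2\}$. Take $H=\pi$ and $E=0.19$, so that $(H+E)/255<0.0131$.

We have $2\pi/K>0.0149$. On $[0.0149,\pi/2]$, the function $m(t)-0.095t$ is concave and exceeds $0.0134$ at both ends. On $[\pi/2,2\pi]$, we have $m(t)\ge m(\pi)>0.57>E+0.0131$. Thus (11) holds, and

$$\frac{\ln420}{\ln(420\cdot256)}>0.52.$$

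*Dimension 3.* Let $K=900$, and set

$$h_i=0.28\phi_i,\qquad w_i=(\cos\phi_i,\sin\phi_i),\qquad a_i=(\sin\phi_i,-\cos\phi_i).$$

Then $D(\xi_j,\xi_i)=m(\delta)$, where $m(t)=0.28t+\sin t$.

The critical points of $m$ in $[0,2\pi]$ have $\cos t=-0.28$ and $\sin t=\pm0.96$. The critical values are $1.479\ldots$ and $0.2800\ldots$, and $m(2\pi)<1.76$. Also $e_{ij}\le2\min\{t,2\}/15$. Take $H=1.76$ and $E=4/15$, so that $(H+E)/255<0.00795$.

We have $2\pi/K>0.00698$. On $[0.00698,\pi]$, the function $m(t)-2t/15$ is concave and exceeds $0.008$ at both ends. On $[\pi,2\pi]$, we have $m(t)>0.279>E+0.00795$. Thus (11) holds, and

$$\frac{\ln900}{\ln(900\cdot256)}>0.55.\qquad□$$
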